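\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}

\title{Strong Interference is Undecidable for 3-User Discrete Memoryless Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Abhinav and Rajan showed that decoding every message at every receiver achieves the capacity region of a $K$-user Discrete Memoryless Interference Channel (DMIC) if each receiver has one strong interferer and all its other interferers are very strong. We show that a second strong interferer at a single receiver makes the problem algorithmically unsolvable. Consider 3-user DMICs, with rational transition probabilities and arbitrary finite alphabets, in which both interferers are strong at one receiver and very strong at the other two. No algorithm decides whether joint decoding achieves the capacity region of such a channel, or approximates its sum-capacity within any fixed number of bits. Nor does any algorithm decide whether the strong interference inequalities hold at all block lengths, although for two users these reduce to the single-letter condition of Costa and El Gamal. The proof uses the uncomputability of the sofic value of subgroup tests and the polynomial Freiman--Ruzsa theorem.
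\end{abstract}

\section{INTRODUCTION}
For two users, strong interference is well understood. If each receiver hears the interferer at least as well as the interferer's own receiver does, then decoding both messages at both receivers is optimal. This was proved for Gaussian channels in \cite{Sato,HK} and for DMICs in \cite{CoE}. The main step in \cite{CoE} is that a single-letter inequality implies its $n$-letter version for every $n$. The generalization to three or more users is posed as an open problem in \cite[Ch.~6]{GaK}.

Several sufficient conditions are known. Chaaban and Sezgin \cite{ChS} treated 3-user Gaussian channels with one strong and one very strong interferer per receiver. Abhinav and Rajan \cite{AbR} treated $K$-user DMICs with one strong and $K-2$ very strong interferers per receiver. A class of deterministic channels was solved in \cite{BaG}. Farsani \cite{Far} obtained conditions for general networks by requiring the single-letter comparisons to hold for dependent inputs too. On the other hand, lattice and coset codes can outperform joint decoding \cite{SJVJ,PSP}.

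We start from \cite{AbR} and ask what happens when one of its very strong links is only required to be strong. The results are as follows. The alphabet sizes are always part of the input.
\begin{itemize}
\item For 3-user DMICs with two strong interferers at one receiver and very strong interference elsewhere, it is undecidable whether joint decoding is optimal. It is also undecidable whether the $n$-letter strong interference inequalities hold for all $n$ (Theorem \ref{thm1} in Section \ref{sec3}).
\item The main step is an exact converse. It turns an entropy bound with an error proportional to the block length into the strong interference inequalities, with no error, for all independent inputs (Theorem \ref{thm2}, proved in Section \ref{sec4}).
\item For every $K\geq3$, we classify all patterns of strong and very strong links. Each pattern is either covered by \cite{AbR} or undecidable (Theorem \ref{thm3} in Section \ref{sec5}).
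\end{itemize}

Undecidability is known for network coding and conditional information inequalities \cite{Li,KuY} and for channels with memory \cite{ElP}. A recent preprint treats Gaussian networks with relays \cite{GN}. The channels here are memoryless, have one hop and three users, and have no weak link. Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}.

\textit{\textbf{Notations:}} Logarithms are binary. For a vector $X$ and an index set $T$, $X_T$ is the restriction of $X$ to $T$. For a matrix $\Lambda$, $\Lambda[I,J]$ is the submatrix with rows $I$ and columns $J$. The subspace of vectors supported on $J$ is $\F^J$.

\section{CHANNEL MODEL}
\label{sec2}
A $K$-user DMIC has finite alphabets and a transition law $p(y_1,\dots,y_K|x_1,\dots,x_K)$. User-$k$ sends an independent, uniformly distributed message to Receiver-$k$. The capacity region under vanishing average error probability is denoted by $\mathcal C$. A channel is given to an algorithm as a table of rational numbers.

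Let $\overline{X_i}$ denote all inputs except $X_i$. As in \cite{AbR}, User-$i$ is \emph{strong} at Receiver-$j$ if
\[
I[X_i;Y_i|\overline{X_i}]\leq I[X_i;Y_j|\overline{X_i}]
\]
for all product input distributions. It is \emph{very strong} if the same holds with $I[X_i;Y_j]$ on the right. A very strong interferer is also strong.

Joint decoding of all messages at all receivers achieves the region $\mathcal R\subseteq\mathcal C$ of rate tuples satisfying
\[
\sum_{k\in T}R_k\leq I[X_T;Y_j|X_{T^c},Q]\qquad\text{for all }T\text{ and }j,
\]
for some inputs that are independent given a time-sharing variable $Q$.

The \emph{$n$-letter strong interference inequalities} are
\begin{equation}
H(X_1^n,\dots,X_K^n|Y_j^n)\leq\sum_{k=1}^K H(X_k^n|Y_k^n)
\quad\text{for all }j\text{ and all independent }X_1^n,\dots,X_K^n.
\tag{$S_n$}
\end{equation}
They express the idea behind Sato's converse: if the intended receivers can resolve their codewords, then every receiver can resolve all of them. An equivalent form is $\sum_k I[X_k^n;Y_k^n]\leq I[X_1^n,\dots,X_K^n;Y_j^n]$. For $K=2$, $(S_1)$ is equivalent to the condition of \cite{CoE} and implies $(S_n)$ for every $n$.

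\begin{lemma}
\label{lem1}
If $(S_n)$ holds for every $n$, then $\mathcal C=\mathcal R$.
\end{lemma}
\begin{IEEEproof}
Use Fano's inequality, then $(S_n)$ for each fixed value of $X_{T^c}^n$, and then memorylessness:
\[
n\sum_{k\in T}R_k-o(n)\leq\sum_{k\in T}I[X_k^n;Y_k^n|X_{T^c}^n]\leq I[X_T^n;Y_j^n|X_{T^c}^n]\leq nI[X_T;Y_j|X_{T^c},Q].
\]
Here $Q$ is a uniform time index.
\end{IEEEproof}

For three users, $(S_1)$ is not enough. Take binary inputs and $Y_1=X_1\oplus X_2\oplus X_3$. Let Receivers 2 and 3 see their interferers perfectly and their own inputs with erasure probability $1/2$. Then $(S_1)$ holds, because $H(X_2\oplus X_3)\geq\frac12(H(X_2)+H(X_3))$. A common linear code at Users 2 and 3, as in \cite{PSP}, achieves $(\frac12,\frac12,\frac12)\notin\mathcal R$.

\section{$3$-USER DMIC WITH TWO STRONG INTERFERERS AT ONE RECEIVER}
\label{sec3}
Let $\mathcal W$ be the class of 3-user DMICs with rational transition probabilities in which both interferers are strong at Receiver-1 and very strong at Receivers 2 and 3.

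\begin{theorem}
\label{thm1}
Fix an integer $b\geq1$. No algorithm, given a channel in $\mathcal W$ that is promised to satisfy one of the following statements, determines which one holds.
\begin{enumerate}
\item[(I)] $(S_n)$ holds for every $n$, $\mathcal C=\mathcal R$, and the sum-capacity is $\log|\mathcal X_1|$.
\item[(II)] $(S_n)$ fails for some $n$, $\mathcal C\neq\mathcal R$, and the sum-capacity is at least $\log|\mathcal X_1|+b$.
\end{enumerate}
\end{theorem}

We reduce from the following problem. A \emph{subgroup test} consists of a finite set $\mathcal K$ of words in the free group on $g$ generators and a function $f:2^{\mathcal K}\to\mathbb Q\cap[0,1]$. An \emph{action} $\alpha$ is a $g$-tuple of permutations of $\{1,\dots,N\}$, for some $N$. Put
\[
\val(\alpha)=\frac1N\sum_{u=1}^N f(\{w\in\mathcal K: w(\alpha)u=u\}),\qquad \val^*=\sup_\alpha\val(\alpha).
\]
The number $\val^*$ is the \emph{sofic value}. (In \cite{BCLV}, $f$ is a rational average of $\{0,1\}$-valued challenges.)

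\begin{lemma}[\cite{BCLV,BCV}]
\label{lem2}
No algorithm, given a subgroup test and a positive rational accuracy, computes $\val^*$ to that accuracy.
\end{lemma}A \emph{symbol} is an element of $\F^d\times\F^d$. A string $X$ of symbols is written $X=(A,B)$, where $A$ collects the first halves and $B$ the second halves. A \emph{filter} is a finite family of linear maps $\tau_\sigma:\F^{2d}\to\F^{2d}$ with a rational distribution on the state $\sigma$. It acts on a string symbol by symbol, with i.i.d.\ states that are independent of the string. We use $\sigma$ for the state sequence as well.

\begin{lemma}
\label{lem3}
From a subgroup test and rationals $0\leq v_0<v_1\leq1$, one can compute a filter and positive rationals $C$ and $\mu_0<\mu_1$ with the following properties.
\begin{enumerate}
\item[(a)] If $\val^*\leq v_0$, then for every $N$ and all random strings $X_2,X_3$ of $N$ symbols, possibly dependent,
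\[
H(X_2|X_2+X_3,\sigma,\tau_\sigma X_2)\leq N\mu_0+C\big(H(X_2|A_2)+H(X_3|B_3)+I[X_2;X_3]\big).
\]
\item[(b)] If $\val^*>v_1$, then there are $N$ and a permutation matrix $\Pi$ of order $dN$ such that $X=(A,\Pi A)$, with $A$ uniform, satisfies $H(X|\sigma,\tau_\sigma X)\geq N\mu_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

We now build the channel. For a large integer $L$, set
\[
\gamma=\frac{\mu_1-\mu_0}{4},\qquad \epsilon=\min\Big\{\frac14,\frac{\gamma}{6d}\Big\},\qquad h=\lceil L(\mu_0+\gamma)\rceil,\qquad \ell=4dL+h.
\]
An input letter of User-2 or User-3 is a string of $L$ symbols. An input letter of User-1 is an element of $\F^\ell$. At each use, the channel draws $L$ filter states $\sigma$ and a uniform binary $h\times2dL$ matrix $G$. Put
\[
\phi=(X_2+X_3,\ \tau_\sigma X_2,\ GX_2)\in\F^\ell.
\]
The outputs are
\begin{equation}
\label{chan}
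Y_1=(\sigma,G,X_1+\phi),\qquad Y_2=(X_1,X_3,Z_2),\qquad Y_3=(X_1,X_2,Z_3).
\end{equation}
Here $Z_2$ is an erasure with probability $2\epsilon$. If it is not erased, it equals $A_2$ with probability $1-\epsilon$ and is otherwise drawn uniformly from $\F^{dL}$. The output $Z_3$ is obtained from $B_3$ in the same way. All these random choices are independent.

The channel belongs to $\mathcal W$. Indeed, Receivers 2 and 3 see their interferers perfectly, and Receiver-1 recovers either interferer when it is given the other two inputs.

\begin{theorem}
\label{thm2}
One can compute $L$ so that the channel (\ref{chan}) satisfies (I) if $\val^*\leq v_0$, and satisfies (II) if $\val^*>v_1$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
Suppose that such an algorithm exists. Given a subgroup test and $m\geq2$, build the $m$ channels for $(v_0,v_1)=(i/m,(i+1)/m)$, $0\leq i<m$. The promise holds for each of them, except possibly the one with $v_0<\val^*\leq v_1$. Run the algorithm on all of them in parallel until $m-1$ runs have answered. The number of answers (II) is within $2$ of $m\val^*$. This contradicts Lemma \ref{lem2}.
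\end{IEEEproof}

\section{CONVERSE AND ACHIEVABILITY FOR THE CONSTRUCTED CHANNEL}
\label{sec4}
In this section all variables are blocks of $n$ letters, and $v\in\{1,\dots,n\}$ is the time index. For independent inputs, put
\[
\Omega=(\sigma,G,\phi),\qquad \Delta=H(X_2|Z_2)+H(X_3|Z_3).
\]
The inequalities in $(S_n)$ for $j=2,3$ hold trivially. The one for $j=1$ reduces to
\begin{equation}
\label{goal}
H(X_2|\Omega)\leq\Delta.
\end{equation}
Lemma \ref{lem3}(a) has an error proportional to the block length, whereas two confusable codewords may differ in a very small fraction of the positions. We shall therefore apply it only on most of the positions where they differ. The following lemma is needed for this. Let $\kappa=dL+\log(1/\epsilon)$.

\begin{lemma}
\label{lem4}
Let $W$ contain each position independently with probability $2\epsilon$, independently of $X_2$. Let $V$ be any random set of positions, possibly dependent on $(X_2,W)$. Then
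\[
H(X_2|V,A_{2,V^c})\leq H(X_2|Z_2)+\kappa\,\E|V\setminus W|.
\]
The same holds for $(X_3,B_3,Z_3)$.
\end{lemma}
\begin{IEEEproof}
Drop the user index, and let $p$ be the law of $X$. Regard $W$ as the erasure pattern of $Z$. Then
\[
H(X|Z)=\E\log\sum_{x=(a,b)}\frac{p(x)}{p(X)}\prod_{v\notin W}\frac{P(Z_v|a_v)}{P(Z_v|A_v)}
\geq\E\log\sum_{x=(a,b)}\frac{p(x)}{p(X)}\,2^{-\kappa|\{v\notin W:\,a_v\neq A_v\}|},
\]
because each likelihood ratio is at least $2^{-\kappa}$. Keep only the words $x$ with $a_{V^c}=A_{V^c}$. For these, the last factor is at least $2^{-\kappa|V\setminus W|}$. Finally, Gibbs' inequality gives
\[
H(X|V,A_{V^c})\leq\E\log\sum_{x:\,a_{V^c}=A_{V^c}}\frac{p(x)}{p(X)}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]

\textit{Converse:} Assume that $\val^*\leq v_0$. The constants in $O(\cdot)$ below are computable. They do not depend on $L$, $n$ or the input laws.

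Let $X=(X_2,X_3)$, and let $X'$ be a conditionally independent copy of $X$ given $\Omega$. Since $X_2+X_3=X_2'+X_3'$, the two users have the same set of differences
\[
T=\{v:X_{2v}\neq X_{2v}'\}=\{v:X_{3v}\neq X_{3v}'\}.
\]
Put $t=\E|T|$. We claim that, for large $L$,
\begin{equation}
\label{claim}
t\leq\Delta.
\end{equation}
In Steps 1--3 we suppose that $t>\Delta$ and reach a contradiction.

\textit{Step 1: locating $T$.} We plant $T$ in a random erasure pattern, as is done in proofs of the spread lemma \cite{MNSZ}. Independently of everything else, let $\bar U_v$ be i.i.d., equal to $0,1,2$ with probabilities $1-2\epsilon,\epsilon,\epsilon$. Set $U_v=2$ for $v\in T$, and $U_v=\bar U_v$ otherwise. Given $T$, the divergence of the law of $U$ from that of $\bar U$ is $|T|\log(1/\epsilon)$. Hence
\begin{equation}
\label{leak}
I[U;X,X',\sigma,G]\leq t\log(1/\epsilon).
\end{equation}
Put $W=\{v:\bar U_v\geq1\}$, $V=\{v:U_v\geq1\}=W\cup T$ and $J=\{v:U_v\leq1\}$. Note that $X_J=X_J'$.

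Let $\omega$ be the posterior law of $X_2$ given $(V,X_{2,V^c})$. We run the halving algorithm \cite{Lit} with weights $\omega$. That is, condition $\omega$ on agreeing with $X_2$ at all $u<v$ with $U_u=1$, and let $\hat x_v$ be the most probable $v$th letter. Ties are broken by a fixed rule. The word $\hat x$ is a function of $(U,X_{2,J})$. Define
\[
M=\{v:X_{2v}\neq\hat x_v\},\qquad M'=\{v:X'_{2v}\neq\hat x_v\}.
\]
The joint law of $(X,M,X',M',U,\sigma,G)$ is invariant under exchanging $(X,M)$ and $(X',M')$.

Each $v\in M$ with $U_v=1$ removes at least half of the remaining $\omega$-mass, and $X_2$ is never removed. So there are at most $-\log\omega(X_2)$ such positions. The event $v\in M\setminus T$ is determined by $(X,X',W,\bar U_1,\dots,\bar U_{v-1})$ and implies $v\in W$. Given this event, $U_v=1$ with probability $1/2$. By Lemma \ref{lem4},
\[
\E|M|\leq t+2H(X_2|V,X_{2,V^c})\leq t+2(\Delta+\kappa t)=O(Lt).
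\]
The set $M$ is a function of $(X_2,U)$. Apply Gibbs' inequality with the distribution $L^{-|P|}(1+1/L)^{-|M|}$ on subsets $P$ of $M$. It gives
\begin{equation}
\label{subset}
H(P|X_2,U)=O(t\log L)\qquad\text{for every random set }P\subseteq T\cap M.
\end{equation}

\textit{Step 2: using the matrices $G_v$.} Suppose that a variable $\Theta$ determines a set $P$ and nonzero vectors $z_v$ with $G_vz_v=0$ for $v\in P$. Given $\Theta$, the uniform variable $G$ is confined to a fraction $2^{-h|P|}$ of its range. Therefore
\begin{equation}
\label{hash}
h\,\E|P|\leq I[G;\Theta].
\end{equation}
First take $P=T\setminus M'$. On this set $X'_{2v}=\hat x_v\neq X_{2v}$. Thus $P\subseteq T\cap M$, and we may use $z_v=X_{2v}+\hat x_v$ and $\Theta=(X_2,U,P)$. Since $G$ is independent of $X_2$, (\ref{leak})--(\ref{hash}) give $h\,\E|T\setminus M'|=O(t\log L)$. By symmetry, the same bound holds for $T\setminus M$. So the set $S=T\cap M\cap M'$ satisfies
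\begin{equation}
\label{core}
\E|T\setminus S|=O\Big(\frac{t\log L}{L}\Big).
\end{equation}

Next take $P=S$, $z_v=X_{2v}+X'_{2v}$ and $\Theta=(X,\sigma,U,S,X'_{2,S})$. Write $Q=(U,S,X_J)$ and $D=X_2+X_3$. Then
\begin{align}
h\,\E|S|&\stackrel{(a)}{\leq}H(X'_{2,S}|X,\sigma,U,S)+O(t\log L)\nonumber\\
&\stackrel{(b)}{\leq}H(X'_{2,S}|Q,D_S,\sigma_S,(\tau_\sigma X_2')_S)+O(t\log L)\nonumber\\
&\stackrel{(c)}{=}H(X_{2,S}|Q,D_S,\sigma_S,(\tau_\sigma X_2)_S)+O(t\log L).\label{lower}
\end{align}
Step $(a)$ uses the chain rule and (\ref{leak})--(\ref{hash}). In $(b)$, the new conditioning variables are functions of the old ones, because $\tau_\sigma X_2'=\tau_\sigma X_2$. Step $(c)$ uses the exchange symmetry, which fixes $Q$ and $D$.

\textit{Step 3: applying Lemma \ref{lem3} on $S$.} Apply Lemma \ref{lem4} to the erased set $J^c\setminus S$. Its part outside $W$ lies in $T\setminus S$. By (\ref{core}),
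\begin{equation}
\label{own}
H(X_{2,S}|A_{2,S},Q)+H(X_{3,S}|B_{3,S},Q)\leq\Delta+2\kappa\,\E|T\setminus S|=O(t\log L).
\end{equation}
Conditioning on a function of one of two variables cannot increase their mutual information. Thus, by (\ref{leak}) and (\ref{subset}),
\begin{equation}
\label{indep}
I[X_2;X_3|Q]\leq I[X_2;X_3|U,S]\leq I[U;X]+H(S|X_2,U)=O(t\log L).
\end{equation}
The same two bounds give $I[\sigma;X,Q]=O(t\log L)$.

We use Marton's inequality \cite{Mar}: a law on $N$ coordinates with divergence $\delta$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{N\delta}$. Apply this to $\sigma_S$ for each value of $(X,Q)$. We obtain $L|S|$ states $\tilde\sigma$ which, given $Q$, have the i.i.d.\ filter law and are independent of $X$. By the Cauchy--Schwarz inequality, $\tilde\sigma$ and $\sigma_S$ differ in $O(t\sqrt{L\log L})$ places on average.

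Given $Q$, the set of these places has entropy $O(t\sqrt L\log^2L)$. This follows as in (\ref{subset}), with weight $L^{-1/2}$ per chosen place. The new state and the new filter output at one place take $O(1)$ bits to describe. We may therefore replace $\sigma_S$ by $\tilde\sigma$ in (\ref{lower}) at a cost of $O(t\sqrt L\log^2L)$.

Now apply Lemma \ref{lem3}(a), with $N=L|S|$, for each value of $Q$. With (\ref{own}) and (\ref{indep}), we get
\[
h\,\E|S|\leq L\mu_0\,\E|S|+O(t\sqrt L\log^2L).
\]
For large $L$, (\ref{core}) gives $\E|S|\geq t/2$. Hence $\gamma Lt/2\leq O(t\sqrt L\log^2L)$. Since $t>0$, this is false for all $L$ beyond a computable bound. This proves (\ref{claim}).

\textit{Step 4: removing the remaining loss.} The variables $X_2-\Omega-X_2'$ form a Markov chain. Apply Fano's inequality letter by letter, and bound the binary entropy of $x$ by $2\sqrt x$. By (\ref{claim}), for every $n$ and all independent inputs,
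\begin{equation}
\label{modulus}
\frac1nH(X_2|\Omega)\leq2\sqrt{\frac\Delta n}+2dL\,\frac\Delta n.
\end{equation}
Fix $n$, the inputs and $\delta>0$, and take $m$ independent copies. By the Slepian--Wolf theorem \cite{SlW}, for $i=2,3$ there are functions $F_i$ of $X_i^m$ with
\[
H(F_i)\leq m(H(X_i|Z_i)+\delta),\qquad H(X_i^m|Z_i^m,F_i)=o(m).
\]
The inputs remain independent given $(F_2,F_3)$. Apply (\ref{modulus}) at block length $mn$ for each value of this pair. By concavity, $H(X_2^m|\Omega^m,F_2,F_3)=o(m)$. Hence $mH(X_2|\Omega)\leq m(\Delta+2\delta)+o(m)$, which proves (\ref{goal}).

Lemma \ref{lem1} now gives $\mathcal C=\mathcal R$. The largest sum-rate in $\mathcal R$ is $\ell=\log|\mathcal X_1|$: Receiver-1 obtains at most $\ell$ bits per use, and User-1 alone attains this. So (I) holds.

\textit{Achievability:} Assume that $\val^*>v_1$. Take $N$ and $\Pi$ from Lemma \ref{lem3}(b), and put $n=N$. Let each of $X_2$ and $X_3$ consist of $L$ copies of $(A,\Pi A)$, with all copies independent. Both inputs are uniform on the same subspace, so $X_2+X_3$ is independent of $X_2$. Therefore $H(X_2|\Omega)\geq n(L\mu_1-h)$.

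Moreover, $A_2$ determines $X_2$ and $B_3$ determines $X_3$. So $\Delta\leq2n(1+3\epsilon dL)$. Take $X_1$ uniform. Coding over these $n$-letter inputs and treating interference as noise achieves the sum-rate
\[
\frac1n\sum_{k=1}^3I[X_k;Y_k]=\ell+\frac{H(X_2|\Omega)-\Delta}{n}\geq\ell+2\gamma L-3.
\]
For $L\geq(b+3)/(2\gamma)$ this is at least $\ell+b$, and (\ref{goal}) fails. So (II) holds.
\end{IEEEproof}

\section{EXTENSION TO THE $K$-USER DMIC CASE}
\label{sec5}
A \emph{link pattern} marks each cross link as strong or very strong. Its class consists of the rational DMICs that satisfy the corresponding inequalities of Section \ref{sec2}.

\begin{theorem}
\label{thm3}
Fix $K\geq3$ and a link pattern.
\begin{enumerate}
\item If every receiver has at most one link marked strong, then $\mathcal C=\mathcal R$ throughout the class.
\item Otherwise, Theorem \ref{thm1} holds with this class in place of $\mathcal W$.
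\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first part is \cite[Theorem 3]{AbR}, whose scheme decodes all messages at all receivers.

For the second part, number the users so that the links from Users 2 and 3 to Receiver-1 are marked strong. Extend (\ref{chan}) by giving Users $4,\dots,K$ binary inputs that every receiver sees perfectly. Let Receivers $4,\dots,K$ see all inputs perfectly. Every new cross link is very strong, and the inequalities $(S_n)$ are unchanged. Both $\mathcal C$ and $\mathcal R$ are multiplied by $[0,1]^{K-3}$, so the sum-capacity grows by $K-3$ bits. Finally, append to $X_1$ a further $K-3$ bits that the channel ignores. Then $\log|\mathcal X_1|$ grows by the same amount, and (I) and (II) are preserved.
\end{IEEEproof}

\section{DISCUSSION}
\label{sec6}
Sufficient conditions such as those of \cite{AbR,Far} can be enlarged further. By Theorem \ref{thm1}, however, no algorithmically checkable condition is both necessary and sufficient for strong interference with three users. This holds whether strong interference means that $\mathcal C=\mathcal R$ or that $(S_n)$ holds for all $n$.

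Consider in particular a criterion made of finitely many rational linear inequalities between mutual informations, with quantifiers over distributions, and with computable bounds on the block length and the auxiliary alphabets. It is a first-order formula over the real exponential field. Such formulas are decidable under Schanuel's conjecture \cite{MaW}. So, under that conjecture, no criterion of this form is exact. Our theorems do not use the conjecture.

Our alphabets grow with the subgroup test. We leave open whether undecidability persists for fixed alphabets, and we make no claim about Gaussian channels.

\appendix[Proof of Lemma \ref{lem3}]
The filter has two parts. The larger part hides coordinates at random. It favours strings in which $B$ is a permutation of $A$. The smaller part measures the value of the subgroup test on that permutation.

Below, $p$ is a small positive rational. Constants in $O(\cdot)$, and the meaning of ``small'', are computable from the subgroup test and do not depend on $p$ or $N$. In Lemmas \ref{lem7} and \ref{lem8} the constants are absolute.

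\subsection{The filter}
A \emph{port graph} $\beta$ of size $N$ has $N$ left vertices, $N$ right vertices, and perfect matchings $\beta_0,\dots,\beta_g$ from left to right. The edges of $\beta_s$ have \emph{port} $s$. The permutations $\beta_0^{-1}\beta_s$ form an action, and every action arises in this way. We write $\val(\beta)$ for its value.

Let $\varrho\geq2$ be at least twice the length of every word in $\mathcal K$. A \emph{motif} $\Gamma$ is a connected bipartite multigraph with a left root and with ports on its edges, subject to three conditions:
\begin{itemize}
\item each port occurs at most once at each vertex;
\item each vertex at distance less than $\varrho$ from the root has all ports;
\item each edge has an end at distance less than $\varrho$ from the root.
\end{itemize}
There are finitely many motifs up to isomorphism. Each word of $\mathcal K$ traces a walk from the root. Let $f_\Gamma$ be the value of $f$ on the set of words whose walks are closed.

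For each left vertex $u$ of $\beta$, exactly one motif has an injective port-preserving embedding that sends its root to $u$, and this embedding is unique. Its image is the union of the walks of length at most $\varrho$ from $u$. If $\mathrm{inj}(\Gamma,\beta)$ counts these embeddings, then
\begin{equation}
\label{motif}
\sum_\Gamma f_\Gamma\,\mathrm{inj}(\Gamma,\beta)=N\val(\beta).
\end{equation}

Let $k$ be the largest number $|\Gamma|$ of vertices of a motif, and put $r=6k+2$. For each port $s$, form a set $\Sigma_s$ as a disjoint union of $r$ spare elements and one $r$-element block $\Sigma_{\Gamma,e}$ for each motif $\Gamma$ and each of its edges $e$ with port $s$. Let $\Sigma$ be the disjoint union of the $\Sigma_s$, and put $d=|\Sigma|$.

Consider a string of $N$ symbols. We regard its first halves as left vertices and its second halves as right vertices. Each vertex has $d$ coordinates, called \emph{slots}, indexed by $\Sigma$. The filter state consists of the following independent choices.

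First, each slot is \emph{free} with probability $p$. Second, each vertex receives at most one \emph{label} $\lambda$, which specifies a subset of $\Sigma$. The labels and their probabilities $q(\lambda)$ are as follows.
\begin{itemize}
\item The \emph{basic labels} are the singletons and the sets $\Sigma_s$. Assign distinct positive integers $w_\lambda$ to them. On both sides, $q(\lambda)=w_\lambda p^3$.
\item For each vertex $y$ of each motif $\Gamma$, there is a \emph{motif label} $(\Gamma,y)$ with subset $\bigcup_{e\ni y}\Sigma_{\Gamma,e}$. It is used only on the side of $y$. Its probability is $f_\Gamma p^{6(k-|\Gamma|+1)}$ if $y$ is the root, and $p^6$ otherwise. For a given $\Gamma$, these probabilities have product $f_\Gamma p^{6k}$.
\end{itemize}
A slot is \emph{marked} if it belongs to the label of its vertex. At each vertex, $\tau_\sigma$ is a fixed linear map whose kernel is spanned by the unit vectors of the free slots and the indicator vector of the label.

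Here is an equivalent observation. Give each labelled vertex $u$ an independent uniform bit $c_u$. Add $c_u$ to the marked slots of $u$, and reveal all slots that are not free. Call the result $\Upsilon$, and put
\[
\Phi(X)=H(X|\sigma,\tau_\sigma X)=H(X|\sigma,\Upsilon).
\]
Let $\varphi_X(s,s')$ be the conditional entropy of $X$ after its left and right slots are erased independently, with probabilities $s$ and $s'$. Expanding $H(X,c|\sigma,\Upsilon)$ in both orders gives
\begin{equation}
\label{split}
\Phi(X)=\varphi_X(p,p)+H(c|\sigma,\Upsilon)-N\nu_0.
\end{equation}
Here $N\nu_0=H(c|X,\sigma,\Upsilon)$ is the expected number of labelled vertices whose marked slots are all free. The number $\nu_0$ is a computable rational that does not depend on $X$.

\subsection{The contribution of the labels}
Let $\pi$ be any matching of the $dN$ left slots with the $dN$ right slots, and let $\Pi$ be its permutation matrix. We call a matched pair a \emph{wire}. A wire is \emph{active} if neither end is free. Wires are inactive independently, with probability $\theta=2p-p^2$.

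Given $\sigma$, each active wire defines a linear equation in $c$: the bits added at its two ends are equal, where an unmarked end contributes $0$. Let $\Psi(\pi)$ be the expected dimension of the solution space of these equations.

\begin{lemma}
\label{lem5}
For small $p$, every $X$ and every $\pi$,
\[
H(c|\sigma,\Upsilon)\leq\Psi(\pi)+O(p^3)\,H(B+\Pi A).
\]
If $X=(A,\Pi A)$ with $A$ uniform, then $\Phi(X)=N(p^2d-\nu_0)+\Psi(\pi)$.
\end{lemma}
\begin{IEEEproof}
Let $\Xi=B+\Pi A$, which has one bit per wire. Let $\mathcal L$ be the set of wires with a marked end. Let $\mathcal U$ be the set of active wires with no marked end. The observation reveals $\Xi_{\mathcal U}$. If $\Xi_{\mathcal L}$ is also known, then $c$ is determined up to the solution space. So it suffices to bound $H(\Xi_{\mathcal L}|\sigma,\Xi_{\mathcal U})$.

The wires form a $d$-regular bipartite multigraph. Split them into $d$ classes, with no two wires of a class sharing a vertex. Within a class $\mathcal E$, the wires have independent statuses. Each lies in $\mathcal L$ with probability $O(p^3)$ and in $\mathcal U$ with probability at least $1/2$. Order the class, and put $h_e=H(\Xi_e|\sigma,\Xi_{\{e'\in\mathcal U\cap\mathcal E:\,e'<e\}})$. By the chain rule,
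\[
H(\Xi_{\mathcal L\cap\mathcal E}|\sigma,\Xi_{\mathcal U})\leq O(p^3)\sum_{e\in\mathcal E}h_e,\qquad
\frac12\sum_{e\in\mathcal E}h_e\leq H(\Xi_{\mathcal U\cap\mathcal E}|\sigma)\leq H(\Xi).
\]
Summing over the classes proves the first claim.

For the second, each wire carries one independent uniform bit. So $\varphi_X(p,p)=p^2dN$, and the posterior of $c$ is uniform on a coset of the solution space. Now use (\ref{split}).
\end{IEEEproof}

A port graph $\beta$ defines the matching $\pi_\beta(u,a)=(\beta_s(u),a)$ for $a\in\Sigma_s$.

\begin{lemma}
\label{lem6}
For small $p$, there is a computable rational $\nu_1\geq\nu_0$ such that every port graph $\beta$ of size $N$ satisfies
\begin{equation}
\label{psi}
\Psi(\pi_\beta)=N\big(\nu_1+p^{6k}(\val(\beta)+O(p))\big).
\end{equation}
Moreover, for every matching $\pi$ there is a port graph $\beta$ of the same size with $\Psi(\pi)\leq\Psi(\pi_\beta)$.
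\end{lemma}
\begin{IEEEproof}
A \emph{cluster} is a set of vertices, each with a specified label, that is connected by the wires marked at both ends by these labels. A wire marked at exactly one end by these labels is \emph{loose}. Call the cluster \emph{realized} if its labels occur, its loose wires are inactive, and its active doubly marked wires connect it. The dimension of the solution space is the number of realized clusters. Thus $\Psi(\pi)$ is the sum, over all clusters, of the weights
\[
\Big(\prod_u q(\lambda_u)\Big)\,\theta^{\#\text{loose wires}}\,
\Pr(\text{the active doubly marked wires connect the cluster}).
\]
A vertex lies in at most $O(1)^m$ clusters of size $m$, and $q=O(p^3)$. So all sums below converge geometrically.

First consider $\pi_\beta$. Clusters with one vertex contribute a fixed multiple of $N$, which is at least $N\nu_0$. A larger cluster with only basic labels consists of the two ends of one edge of $\beta$, with both labels inside the port of that edge. These clusters also contribute a fixed multiple of $N$. Let $N\nu_1$ be the sum of the two contributions.

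Take any other cluster. It contains a vertex $u$ with a label $(\Gamma,y)$. Let $e=yy'$ be an edge of $\Gamma$ with port $s$, and let $u'$ be the neighbour of $u$ through port $s$. If $u'$ is in the cluster with label $\Sigma_s$, then the $r$ spare wires are loose. In every other case, at least $r-1$ wires of the block $\Sigma_{\Gamma,e}$ are loose, unless $u'$ is in the cluster with label $(\Gamma,y')$.

Clusters with at least $r-1$ loose wires contribute $O(Np^{6k+1})$. By the preceding paragraph, each remaining cluster is a connected covering graph of a motif $\Gamma$ and has no loose wire. A covering of degree $m$ has at most $mk$ vertices and weight at most $p^{6km}$. So the degrees $m\geq2$ contribute $O(Np^{12k})$. Coverings of degree one are the injective embeddings, and each has weight $f_\Gamma p^{6k}(1-O(p))$. Now (\ref{motif}) gives (\ref{psi}).

Next let $\pi$ be arbitrary. For a left vertex $u$, call $(u,s)$ \emph{good} if there is a vertex $u'$ with $\pi(u,a)=(u',a)$ for all $a\in\Sigma_s$. Let $z$ be the number of pairs that are not good. For each port, the good pairs define a partial matching. Complete these to a port graph $\beta$. Only $O(z)$ vertices meet a wire on which $\pi$ and $\pi_\beta$ differ. Clusters avoiding these vertices have the same weight for both matchings, and so do clusters with one vertex.

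Call a cluster an \emph{exact pair} if it has two vertices, two basic labels $\lambda,\lambda'$, and no loose wire. Its weight is $w_\lambda w_{\lambda'}p^6(1-O(p))$. All other affected clusters have total weight $O(zp^7)$. Let $s(\pi)$ be the sum of $w_\lambda w_{\lambda'}$ over the exact pairs. Then
\[
\Psi(\pi)-\Psi(\pi_\beta)=p^6\big(s(\pi)-s(\pi_\beta)\big)+O(zp^7).
\]
A vertex with a given basic label lies in at most one exact pair, and $s(\pi_\beta)=N\sum_\lambda w_\lambda^2$. Therefore
\[
s(\pi_\beta)-s(\pi)=\frac12\sum_{\text{exact pairs of }\pi}(w_\lambda-w_{\lambda'})^2+\frac12\sum_{\text{unpaired }(u,\lambda)}w_\lambda^2\geq\frac z2.
\]
The last step holds because, if $(u,s)$ is not good, some basic label $\lambda\subseteq\Sigma_s$ at $u$ is unpaired or is paired with a different label. For small $p$, it follows that $\Psi(\pi)\leq\Psi(\pi_\beta)$.
\end{IEEEproof}

\subsection{The free slots force a permutation}
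\begin{lemma}
\label{lem7}
Let $\Lambda$ be an invertible binary matrix of order $m$. Suppose that $\E\rank\Lambda[I,J]\leq m/4+\zeta$, where $I$ and $J$ are independent uniform subsets and $\zeta\geq0$. Then $\rank(\Lambda+\Pi)=O(\zeta)$ for some permutation matrix $\Pi$.
\end{lemma}
\begin{IEEEproof}
We use two elementary facts. First, keeping each row and each column of a matrix independently with probability $1/2$ retains at least a quarter of its rank on average. Second, $\rho(U,U')=\dim(U+U')-\dim(U\cap U')$ is a metric on subspaces, and sum and intersection are $1$-Lipschitz in each argument.

Let $R_I$ be the span of the rows in $I$. Choose a column basis $\mathcal B(I)$ for these rows, and reduce them to the form $[\mathrm{Id}\,|\,P_I]$. Then
\[
\rank\Lambda[I,J]=|J\cap\mathcal B(I)|+\rank P_I[\mathcal B(I)\setminus J,\ J\setminus\mathcal B(I)].
\]
Averaging gives $\E\rank P_I\leq4\zeta$. Since $\rho(R_I,\F^{\mathcal B(I)})=2\rank P_I$, we obtain
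\begin{equation}
\label{coord}
\E\,\rho(R_I,\F^{\mathcal B(I)})\leq8\zeta.
\end{equation}

We have $R_I\cap R_{I^c}=0$ and $|\mathcal B(I)|+|\mathcal B(I^c)|=m$. So $\E|\mathcal B(I^c)\triangle\mathcal B(I)^c|=O(\zeta)$. Also, $R_{I\triangle I'}=(R_I\cap R_{I'^c})+(R_{I^c}\cap R_{I'})$. For independent uniform $I$ and $I'$, (\ref{coord}) therefore gives
\[
\E|\mathcal B(I\triangle I')\triangle\mathcal B(I)\triangle\mathcal B(I')|=O(\zeta).
\]
A function $\F^m\to\F$ that violates additivity on a fraction $\delta$ of all pairs differs from some linear function on at most a fraction $\delta$ of all points \cite{BCHKS}. Apply this to the indicator of $j\in\mathcal B(I)$, for each $j$. We obtain sets $T_j$ such that $\mathcal B'(I)=\{j:|T_j\cap I|\text{ is odd}\}$ satisfies (\ref{coord}) with $O(\zeta)$ on the right.

We next use the not-all-equal test, as in \cite{Kal}. Choose $I_1,I_2,I_3$ by giving each row, independently, a uniform membership pattern other than $000$ and $111$. Each set is uniform. The three spaces $R_{I_a}$ have zero intersection and span $\F^m$. So, on average, only $O(\zeta)$ indices lie in all or none of the sets $\mathcal B'(I_a)$. For a given $j$, this event has probability $\frac14(1+3(-1/3)^{|T_j|})$, which is at least $2/9$ unless $|T_j|=1$. After changing $O(\zeta)$ of the sets, we may assume that $T_j=\{i(j)\}$ for every $j$.

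Let $I'$ agree with a uniform $I$ on the image of $i(\cdot)$, and be complementary to $I$ elsewhere. Then $I'$ is uniform and $\mathcal B'(I')=\mathcal B'(I)$. Hence the number $\rho(R_I,R_{I'})$ of rows outside the image is $O(\zeta)$. After $O(\zeta)$ further changes, $i(\cdot)$ is a bijection. Permute the columns so that it is the identity. We now have $\E\,\rho(R_I,\F^I)=O(\zeta)$, and so $\E\rank\Lambda[I,I^c]=O(\zeta)$.

The last step is a standard argument on disjoint minors (see \cite{Kar}). Take a largest nonsingular submatrix $\Lambda[I_0,J_0]$ with $I_0\cap J_0=\emptyset$. By the first fact, its order is $O(\zeta)$. By maximality, its Schur complement is diagonal on the indices outside $I_0\cup J_0$. Thus $\Lambda$ is a diagonal matrix plus a matrix of rank $O(\zeta)$. Since $\Lambda$ is invertible, all but $O(\zeta)$ of the diagonal entries equal $1$.
\end{IEEEproof}

The Ruzsa distance is $\mathrm d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X'$ and $Y'$ are independent copies of $X$ and $Y$. We need two results of Gowers, Green, Manners and Tao \cite{GGMT} on random vectors over $\F$.
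\begin{itemize}
\item \emph{Polynomial Freiman--Ruzsa theorem.} For every $X$ there is a subspace $V$ whose uniform distribution $U_V$ satisfies $\mathrm d[X;U_V]\leq11\,\mathrm d[X;X]$.
\item \emph{Entropic Balog--Szemer\'edi--Gowers lemma.} For any joint law of $(X_2,X_3)$, with $D=X_2+X_3$,
\begin{equation}
\label{bsg}
\sum_z\Pr(D=z)\,\mathrm d[(X_2|D=z);(X_3|D=z)]\leq3I[X_2;X_3]+2H(D)-H(X_2)-H(X_3).
\end{equation}
\end{itemize}

Put $m=dN$, and define
\[
\chi(X)=H(X|A)+H(X|B),\qquad \delta(X)=\frac m4+2\chi(X)-\varphi_X(\tfrac12,\tfrac12).
\]
If $F$ contains each index with probability $s$, the chain rule gives $\E_FH(A_F|A_{F^c},\Theta)\leq sH(A|\Theta)$ for any side information $\Theta$. Consequently, $\varphi_X(s_1,s')\leq H(X|A)+(s_1/s_2)\varphi_X(s_2,s')$ for $s_1\leq s_2$. The analogous bound holds in the second argument.

It follows that $\varphi_X(\frac12,\frac12)\leq\chi+H(X)/4$ and $\varphi_X(p,p)\leq\chi+4p^2\varphi_X(\frac12,\frac12)$. Since $H(X)\leq m+\chi$, we obtain
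\begin{equation}
\label{shearer}
\delta\geq0,\qquad m-4\delta\leq H(X)\leq m+\chi,\qquad \varphi_X(p,p)\leq p^2m-4p^2\delta+3\chi.
\end{equation}

\begin{lemma}
\label{lem8}
For every $X$ there is a permutation matrix $\Pi$ with $H(B+\Pi A)=O(\zeta)$, where $\zeta=\delta(X)+\chi(X)+\mathrm d[X;X]$.
\end{lemma}
\begin{IEEEproof}
Take $V$ from the polynomial Freiman--Ruzsa theorem. We have
\[
H(X+U_V)=\dim V+H(X\bmod V)\geq\max\{H(X),\dim V\}.
\]
So both $|H(X)-\dim V|$ and $H(X\bmod V)$ are at most $2\,\mathrm d[X;U_V]=O(\zeta)$. By (\ref{shearer}), $\dim V=m+O(\zeta)$.

The projection of $V$ on the left slots has dimension at least $H(A)-H(X\bmod V)\geq m-O(\zeta)$. The same holds on the right. So both projections have kernels of dimension $O(\zeta)$. A complement in $V$ of the sum of these kernels is the graph of an isomorphism between two subspaces of $\F^m$. Extend it to an invertible matrix $\Lambda$. Then $H(B+\Lambda A)\leq H(X\bmod V)+O(\zeta)=O(\zeta)$.

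Let $J$ be the set of erased left slots, and $I$ the set of revealed right slots. Given the revealed slots and $B+\Lambda A$, the vector $A$ lies in an affine space of dimension $|J|-\rank\Lambda[I,J]$. Hence
\[
\varphi_X(\tfrac12,\tfrac12)\leq O(\zeta)+\frac m2-\E\rank\Lambda[I,J].
\]
Thus $\E\rank\Lambda[I,J]\leq m/4+O(\zeta)$. Take $\Pi$ from Lemma \ref{lem7}, and use $H(B+\Pi A)\leq H(B+\Lambda A)+\rank(\Lambda+\Pi)$.
\end{IEEEproof}

\subsection{Completion of the proof}
Let $\nu=p^2d+\nu_1-\nu_0>0$, and set
\[
\mu_0=\nu+p^{6k}\,\frac{2v_0+v_1}{3},\qquad \mu_1=\nu+p^{6k}\,\frac{v_0+2v_1}{3}.
\]
Choose $p$ so small that the term $O(p)$ in (\ref{psi}) is at most $(v_1-v_0)/3$ in absolute value.

\textit{Part (a):} Let $\val^*\leq v_0$. Combine (\ref{split}) and (\ref{shearer}) with Lemmas \ref{lem5}, \ref{lem6} and \ref{lem8}. For every $X$, this gives
\begin{equation}
\label{single}
\Phi(X)\leq N\mu_0-4p^2\delta(X)+3\chi(X)+O(p^3)\big(\delta(X)+\chi(X)+\mathrm d[X;X]\big).
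\end{equation}
Put $\eta=H(X_2|A_2)+H(X_3|B_3)+I[X_2;X_3]$ and $D=X_2+X_3$. Let $X^z$ have the law of $X_2$ given $D=z$. Under this conditioning, $X_3$ is a translate of $X_2$. So $\E\chi(X^z)\leq\eta$, where $z$ has the law of $D$.

Substitute $H(D)=H(X_2,X_3)-H(X_2|D)$ in (\ref{bsg}). Using (\ref{shearer}), we get
\begin{align*}
\E\,\mathrm d[X^z;X^z]&\leq I[X_2;X_3]+H(X_2)+H(X_3)-2H(X_2|D)\\
&\leq\eta+2m-2\,\E H(X^z)\leq\eta+8\,\E\delta(X^z).
\end{align*}
Averaging (\ref{single}) over $z$ now gives
\[
H(X_2|D,\sigma,\tau_\sigma X_2)\leq N\mu_0+O(\eta)-\big(4p^2-O(p^3)\big)\,\E\delta(X^z).
\]
For small $p$ the last term can be dropped, which proves (a).

\textit{Part (b):} If $\val^*>v_1$, choose a port graph $\beta$ with $\val(\beta)>v_1$. Let $\Pi$ be the matrix of $\pi_\beta$. By Lemma \ref{lem5} and (\ref{psi}), the string $X=(A,\Pi A)$ with $A$ uniform has $\Phi(X)\geq N\mu_1$. \hfill$\blacksquare$

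\end{document}
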